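\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\def\R{\mathbb R}
\def\bbE{\mathbb E}
\def\cE{\mathcal E}
\def\cI{\mathcal I}
\def\cN{\mathcal N}
\def\cO{\mathcal O}
\def\cP{\mathcal P}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\TV}{TV}

\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{corollary}[equation]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newtheorem{example}[equation]{Example}

\title{Self-regularization of Maximum Likelihood\\ for Gaussian Mixtures in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

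\begin{document}
\maketitle

\begin{abstract}
Let a Gaussian mixture be fit to $m$ points in $\R^d$ by maximum likelihood, with a floor on the covariances but no limit on the number of components; how many components come out? For $d=1$ and subgaussian data, Polyanskiy and Wu showed that the answer is $\cO(\ln m)$. For $d\geq2$, where the classical bound is $m$, they conjectured a unique solution with polylogarithmically many components. This paper proves their conjecture for every subgaussian source with a bounded density. If the source is a subgaussian vector plus Gaussian noise, the count is $\cO((\ln m)^d)$, and this order is optimal. With only $p$ moments, the count is $m^{\cO(1/p)}$. The main tool is the curvature of the optimal likelihood as a function of the data: components force curvature, and convexity limits how much of it a random sample can encounter.
\end{abstract}

\section{Introduction}

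Let $x_1,\dots,x_m\in\R^d$ be drawn from a source distribution $\rho$; which Gaussian mixture does maximum likelihood select when it may use as many components as it likes? In symbols, given a floor $\sigma_1>0$, the problem is
\begin{equation}
\max_{k\geq1}\quad\max_{\alpha,\ \mu_j,\ \varSigma_j\succeq\sigma_1I}\quad
\sum_{i=1}^m\ln\Big(\sum_{j=1}^k\alpha_j\,p_{\mu_j,\varSigma_j}(x_i)\Big),
\label{eq:mle}
\end{equation}
where $\alpha$ is a probability vector and $p_{\mu,\varSigma}$ is a Gaussian density.

Telgarsky and Dasgupta \cite{TD} compare the sample and source likelihoods of such mixtures under moment assumptions. Besides the floor, their bound needs a budget $k$ on the number of components and a ceiling $\varSigma_j\preceq\sigma_2I$. Without these two constraints, \eqref{eq:mle} is the nonparametric maximum likelihood estimator of Kiefer and Wolfowitz \cite{KW}. Convex geometry gives a solution with at most $m$ components \cite{Lindsay}, but numerical solutions have far fewer \cite{KM}. Polyanskiy and Wu \cite{PW} explained this on the line, where data in $[-R,R]$ yield $\cO(1+R^2)$ components, and they named the effect \emph{self-regularization}. For $d\geq2$, they conjectured that the solution is unique and typically has $(\ln m)^{C(d)}$ components on subgaussian samples.

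Their proof counts zeros of a univariate analytic function, and it applies to every data set. No argument of that scope exists in the plane, where bounded data sets can have many solutions \cite{SGS} and solutions with $m$ support points (Example~\ref{ex:polygon}). The goal of this paper is to show that the randomness of the sample suffices to rule out both behaviors.

\subsection{Contribution}

Let $K$ be the number of components in the exact solution of \eqref{eq:mle}. The dimension $d$ is arbitrary and fixed.
\begin{itemize}
\item If $\rho$ has a density, then almost surely the solution is unique, and all of its covariances equal $\sigma_1I$ (cf.\ Corollary~\ref{cor:main}).
\item If the density is bounded, then with high probability $K=\cO((\ln m)^{d(d+1)})$ for subgaussian $\rho$, and $K=\cO(m^{2d(d+1)/p})$ when $\rho$ has $p$ moments. The source need not be a Gaussian mixture.
\item If $\rho$ is a subgaussian distribution convolved with a Gaussian, which includes the well-specified case, then $K=\cO((\ln m)^d)$ with high probability (cf.\ Theorem~\ref{thm:sharp}). A Gaussian source attains this order (cf.\ Proposition~\ref{prop:lower}).
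\end{itemize}
In particular, once the budget $k$ exceeds these bounds, neither the budget nor the ceiling $\sigma_2$ has any effect on the maximizer.

The idea behind the proofs is short. Up to an explicit quadratic, the log likelihood of a fixed mixture is a convex function of the data $x=(x_1,\dots,x_m)$. So is the optimal value $V(x)$. The Hessian of $V$ exceeds the Hessian for the mixture that is optimal at $x$, because the mixture can adapt when the data move. Each component supplies a weight that can adapt, and so many components force a large \emph{excess curvature}.

On the other hand, Gaussian mixtures have very small covers. Consider the data sets whose optimal mixture lies near one cover element. On these, the gradient of $V$ is nearly prescribed. Curvature makes a gradient move, and convexity prevents it from moving back. Thus few of these data sets have large excess curvature.

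Three limits should be kept in mind. The results concern the global maximizer, and say nothing about local optima of EM. Constants depend on $d$. The exponent $d(d+1)$ in the general bound is not claimed to be optimal.

Section~\ref{sec:notation} fixes notation. Section~\ref{sec:general} introduces excess curvature and gives the general bounds. Section~\ref{sec:lower} pauses for lower bounds, and Section~\ref{sec:sharp} obtains the optimal exponent. The text outlines the arguments, and the appendices contain the full proofs.

\subsection{Related Work}

The closest work is that of Polyanskiy and Wu \cite{PW}, described above. Uniqueness on the line is due to Lindsay and Roeder \cite{LR}. Soloff, Guntuboyina, and Sen \cite{SGS} gave three points in the plane with many maximizers, so the uniqueness conjecture fails if it is read as a claim about all data sets. Polyanskiy and Sellke \cite{PS} studied generic behavior and certified computation on the line, and observed that bounded data do not bound the support in higher dimensions. To the author's knowledge, neither almost sure uniqueness nor a polylogarithmic bound was known for $d\geq2$. One can also seek sparsity by changing the estimator, for instance by pruning it or by randomly reweighting the likelihood. The estimator here is unchanged.

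Much more is known when $k$ is given. For $k$-means, the bounds of \cite{TD} were followed by sharper deviation and excess risk bounds \cite{BLHK,KKZ,kmeans26}, and optimal rates for Gaussian location mixtures with fixed $k$ appear in \cite{DWYZ}. Without a budget, the maximizer is known to be an accurate density estimate \cite{GV,Zhang,SG}. Those analyses approximate an arbitrary mixture by a small one through moment matching. They do not bound the size of the maximizer, since two very close mixtures can have very different numbers of components.

Several ingredients have precedents. The cover in Lemma~\ref{lem:cover} is a variant of those in \cite{GV,Zhang}. Bounding the dimension of a face by a divergence and integrating by parts is familiar from shape-restricted regression \cite{MW}. Lemma~\ref{lem:volume} uses the gradient map as in the Alexandrov--Bakelman--Pucci estimate, and Lemma~\ref{lem:count} uses perturbation determinants \cite{GK}. Proposition~\ref{prop:local} is a smoothed analysis in the sense of \cite{ST}. The lower bound for a Gaussian source follows the strategy of \cite{PW}, with a low-rank argument in the spirit of \cite{MWY}.

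\section{Notation}
\label{sec:notation}

Rescale so that $\sigma_1=1$, and assume $m\geq2$. The Euclidean norm is $|\cdot|$, the standard Gaussian density is $\varphi$, and $Q_R:=[-R,R]^d$. From here on, $\alpha$ and $\beta$ are multi-indices. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $d$ and may change between lines.

The analysis covers mixtures from any exponential family, which are the soft counterparts of clustering with Bregman divergences \cite{BMDG}.

\begin{definition}
\label{def:model}
Fix $R\geq1$, a nonempty compact set $\Theta\subseteq Q_R$, and a continuous $\Psi:\Theta\to[0,dR^2]$. Let $\cP$ be the set of probability measures on $\Theta$. For $G\in\cP$, $y\in\R^d$, and $x\in(\R^d)^m$, define
\[
e_\theta(y):=e^{\ip\theta y-\Psi(\theta)},\qquad
F_G:=\int e_\theta\,dG(\theta),\qquad
L_G(x):=\sum_{i=1}^m\ln F_G(x_i),\qquad
V(x):=\max_{G\in\cP}L_G(x).
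\]
The maximum is attained by compactness. When the maximizer is unique, it is written $G_x$, and $K(x):=|\supp G_x|$.
\end{definition}

To recover \eqref{eq:mle}, note that $N(\mu,\varSigma)=N(\mu,\varSigma-I)*\varphi$ when $\varSigma\succeq I$. Every feasible mixture therefore has the form $G*\varphi$, which equals $\varphi F_G$ for $\Psi(\theta)=|\theta|^2/2$. If $x\in Q_R^m$ and $G$ has mass outside $Q_R$, then projecting that mass onto $Q_R$ strictly increases the density at every $x_i$. So for such data, the maximizers over all measures on $\R^d$ are exactly those with $\Theta=Q_R$. This will be called the \emph{Gaussian case}.

Each $L_G$ is convex, being a sum of logarithms of Laplace transforms, and hence $V$ is convex.

\begin{definition}
A point $x$ is \emph{regular} if $V$ is differentiable at $x$ and there is a symmetric matrix $\nabla^2V(x)$ such that
\begin{align*}
V(x+v)&=V(x)+\ip{\nabla V(x)}v+\tfrac12v^\top\nabla^2V(x)v+o(|v|^2),\\
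\nabla V(x+v)&=\nabla V(x)+\nabla^2V(x)v+o(|v|)\qquad\text{wherever $\nabla V(x+v)$ exists.}
\end{align*}
\end{definition}

By Alexandrov's theorem \cite[Chapter 14]{Villani}, almost every $x$ is regular, and $\nabla^2V$ is the density of the absolutely continuous part of the distributional Hessian of $V$. The singular part is positive semidefinite.

\section{Counting Components with Excess Curvature}
\label{sec:general}

The result for Gaussian mixtures is the following. Mixtures are identified when they differ only by ordering, by repeated components, or by components of weight zero.

\begin{corollary}
\label{cor:main}
Let $\rho$ have a density. Almost surely, \eqref{eq:mle} has a unique solution, and all of its covariances equal $I$. Suppose further that the density is at most $B$, where $B\geq1$, and let $\delta\in(0,1)$. Each of the following holds with probability at least $1-2\delta$.
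\begin{enumerate}
\item If $\bbE|X-\bbE X|^p\leq M$ with $p\geq1$, then
$K\leq C\big((mM/\delta)^{2/p}+\ln(mB/\delta)\big)^{d(d+1)}$.
\item If $\bbE\exp(|X-\bbE X|^2/\kappa)\leq2$ with $\kappa\geq1$, then
$K\leq C\big(\kappa\ln(mB/\delta)\big)^{d(d+1)}$.
\end{enumerate}
\end{corollary}

The general statement does not require identically distributed points. It depends on $B$ only logarithmically, so it applies to an arbitrary data set after each point has been moved by independent uniform noise of size $1/\mathrm{poly}(m)$.

\begin{theorem}
\label{thm:general}
Consider the setting of Definition~\ref{def:model}.
\begin{enumerate}
\item Suppose $V$ is differentiable at $x$, as is true for almost every $x$. Then the maximizer is unique, and the vectors $(e_\theta(x_i))_{i\leq m}$ for $\theta\in\supp G_x$ are linearly independent. In particular, $K(x)\leq m$.
\item Let $X_1,\dots,X_m$ be independent, each with density at most $B$, where $B\geq1$. With probability at least $1-\delta$, either some $X_i$ lies outside $Q_R$, or
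\[
K(X)\leq C\Big(\big(R^2+\ln(mB)\big)^{d+1}+\ln(1/\delta)\Big)^d.
\]
\end{enumerate}
\end{theorem}

\subsection{From Components to Curvature}

The central object is defined next.

\begin{definition}
The \emph{excess curvature} at a regular point $x$ is the $md\times md$ matrix
\[
H(x):=\nabla^2V(x)-\nabla^2L_G(x),\qquad\text{with $G=G_x$ held fixed.}
\]
Let $\cE_x$ be the span of $\{e_\theta:\theta\in\supp G_x\}$. For $h\in\cE_x$, set
\[
Sh:=\big((h/F_G)(x_i)\big)_{i\leq m}\in\R^m,\qquad
Jh:=\big(\nabla(h/F_G)(x_i)\big)_{i\leq m}\in\R^{md}.
\]
\end{definition}

The space $\cE_x$ has dimension $K(x)$, and it is closed under differentiation. Its elements are the changes in $F_G$ that can be produced by adjusting the weights.

\begin{lemma}
\label{lem:curv}
At every regular $x$, $H(x)\succeq0$, and all $h\in\cE_x$ and $v\in\R^{md}$ satisfy
\[
\ip v{Jh}^2\leq|Sh|^2\;v^\top H(x)v.
\]
\end{lemma}

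This inequality is unchanged when $h$ is rescaled. It therefore detects a component however small its weight is, and however close it lies to another component. Approximation arguments cannot do this. Two further lemmas bound the excess curvature from either side.

\begin{lemma}
\label{lem:count}
Every regular $x\in Q_R^m$ satisfies
$K(x)\leq C\big(R^2+\ln m+\ln\det(I+mH(x))\big)^d$.
\end{lemma}

\begin{lemma}
\label{lem:volume}
For $X$ as in Theorem~\ref{thm:general},
\[
\bbE\Big(\det(I+mH(X))\,\mathbf 1[X\in Q_R^m]\Big)\leq\exp\Big(C\big(R^2+\ln(mB)\big)^{d+1}\Big).
\]
\end{lemma}

In outline, Theorem~\ref{thm:general} is proved as follows.
\begin{enumerate}
\item If $V$ is differentiable, then a change of weights that preserves $F_G$ at the data also preserves $\nabla F_G$ there. Iterating, it preserves all derivatives, and so it is zero. This gives uniqueness.
\item By Lemma~\ref{lem:curv}, differentiation on $\cE_x$ is a bounded operator plus a perturbation controlled by $H$. Its eigenvalues are coordinates of the atoms, and so they are bounded too. These two facts bound all of its powers. Elements of $\cE_x$ are then determined by short Taylor expansions, which gives Lemma~\ref{lem:count}.
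\item On the data sets whose maximizer is near a fixed $G_0$, the gradient of $V-L_{G_0}$ is tiny and almost monotone. The area formula then bounds the integral of each principal minor of $H$. Summing over a cover gives Lemma~\ref{lem:volume}.
\end{enumerate}

\section{Interlude: Lower Bounds}
\label{sec:lower}

Theorem~\ref{thm:general} assumes that the data are random, whereas the bound on the line does not. Some such assumption is necessary.

\begin{example}
\label{ex:polygon}
In the Gaussian case with $d=2$ and $m\geq3$, let the data form a regular $m$-gon of radius 2 centered at the origin. Then $\sum_ie_\theta(x_i)=m(1+|\theta|^2/2)+\cO(|\theta|^3)$. The point mass at the origin thus violates the optimality condition \eqref{eq:kkt}, and it is not a maximizer. Average any maximizer over the $m$ rotations of the polygon. By concavity the result is a maximizer, and its support has at least $m$ points.
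\end{example}

For random data, both a power of $\ln m$ under light tails and a power of $m$ under moment assumptions are unavoidable.

\begin{proposition}
\label{prop:lower}
Consider the Gaussian case.
\begin{enumerate}
\item If $\rho=N(0,2I)$, then $K\geq c(\ln m)^d$ with probability tending to 1.
\item If $\rho$ has density proportional to $(1+|y|)^{-(d+p+1)}$, and hence has $p$ moments, then $\bbE K\geq c\,m^{d/(d+p+1)}/(\ln m)^{d/2}$, where $c$ depends on $d$ and $p$.
\end{enumerate}
\end{proposition}

\section{The Optimal Exponent}
\label{sec:sharp}

The first lower bound is matched for sources that meet three conditions. They must have light tails, they must spread over a region comparable to the range of the sample, and they must change little under small shifts.

\begin{definition}
A density $\rho$ has \emph{Gaussian profile} with constant $\kappa\geq1$ if, for all $u\in\R^d$,
\[
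\int e^{|y|^2/\kappa}\rho(y)\,dy\leq\kappa,\qquad
\rho(u)\geq\kappa^{-1}e^{-\kappa|u|^2},\qquad
\int|\rho(y+u)-\rho(y)|\,dy\leq\kappa|u|.
\]
\end{definition}

The convolution of any subgaussian distribution with $N(0,s^2I)$, $s>0$, has Gaussian profile. This covers the well-specified case $s=1$. It also covers every finite mixture of nondegenerate Gaussians, whether or not its covariances respect the floor.

\begin{theorem}
\label{thm:sharp}
Let $\rho$ have Gaussian profile with constant $\kappa$, and let $\gamma>0$. With probability at least $1-m^{-\gamma}$, the solution of \eqref{eq:mle} has
\[
K\leq C(\ln m)^d
\]
components, where $C$ depends only on $d$, $\kappa$, and $\gamma$.
\end{theorem}

The proof conditions on a sample and then perturbs it, by an amount too small to change its law appreciably. Only one property of the sample is used. Call $z\in Q_R^m$ \emph{$(\omega,q)$-spread} if every polynomial $P$ of degree at most $q$ satisfies
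\[
\sup_{Q_R}|P|\leq\omega^{\deg P}\max_i|P(z_i)|.
\]
Let $\xi\in\R^{md}$ have independent coordinates with a fixed smooth density supported in $[-1,1]$.

\begin{proposition}
\label{prop:local}
For each $\omega\geq2$ there are integers $c_1,c_2,c_3\geq2$, depending only on $d$ and $\omega$, with the following property. In the setting of Definition~\ref{def:model}, let $R\geq2$, let $\ell\geq\max\{c_3R^2,\ln m\}$ be an integer, and set $\epsilon:=e^{-c_2\ell}$. If $z\in Q_{R/2}^m$ is $(\omega,2c_1\ell)$-spread, then with probability at least $1-e^{-\ell}$,
\[
K(z+\epsilon\xi)\leq\binom{\ell+d}d.
\]
\end{proposition}

Here a trace replaces the determinant of Section~\ref{sec:general}. Consider those motions of the data that are invisible, to first order, to polynomial changes of $F_G$ of degree $\ell$. Mixtures are extremely close to such polynomials, so the average excess curvature along these motions is tiny. But if $K$ exceeds the dimension of the polynomials, then $\cE_x$ contains a function of moderate growth with a substantial Taylor coefficient of order $\ell+1$. By Lemma~\ref{lem:curv}, this one function produces far more curvature than the average allows.

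\appendix

\section{Polynomial Bounds}

This appendix collects the approximation tools. If $P$ has degree at most $n$ and $|P|\leq1$ on $Q_r$, then
\begin{equation}
\sup_{Q_r}|\partial_aP|\leq\frac{n^2}r,\qquad
\sup_{Q_{tr}}|P|\leq(2t)^n\quad(t\geq1),\qquad
\frac{r^{|\alpha|}|\partial^\alpha P(0)|}{\alpha!}\leq3^{dn}.
\label{eq:poly}
\end{equation}
These follow from classical univariate inequalities \cite{BE}. The first is Markov's inequality along a coordinate line, and the second is Chebyshev's growth bound along a line through the origin. For the third, Bernstein's bound says that a polynomial bounded by 1 on $[-1,1]$ is bounded by $(1+\sqrt2)^n$ on the complex unit disc. Apply it in each variable, and then use Cauchy's estimate.

Taylor remainders will be bounded using $\sum_{|\alpha|=j}1/\alpha!=d^j/j!$ and
\begin{equation}
\sum_{j\geq n}\frac{s^j}{j!}\leq2^{-n}e^{2s},\qquad\qquad
\sum_{j\geq n}\frac{s^j}{j!}\leq\Big(\frac{es}n\Big)^n\quad(0<s\leq n).
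\label{eq:tail}
\end{equation}
Both are cases of the bound $t^{-n}e^{ts}$, which holds for $t\geq1$.

Write $\|g\|_R:=\sup_{Q_R}\max\{|g|,|\nabla g|,\|\nabla^2g\|_{\mathrm{op}}\}$. By Definition~\ref{def:model}, every $G\in\cP$ satisfies
\begin{equation}
e^{-2dR^2}\leq F_G\leq e^{dR^2}\ \text{ on }Q_R,\qquad
|\partial^\alpha F_G|\leq R^{|\alpha|}F_G,\qquad F_G(0)\leq1.
\label{eq:F}
\end{equation}
Since $\ln F_G-\ln F_{G'}=\int_0^1(F_G-F_{G'})/F_{tG+(1-t)G'}\,dt$, it follows that
\begin{equation}
\|\ln F_G-\ln F_{G'}\|_R\leq e^{CR^2}\|F_G-F_{G'}\|_R.
\label{eq:log}
\end{equation}

\begin{lemma}
\label{lem:cover}
For $\eta\in(0,1)$, there is a Borel partition $\cN$ of $\cP$ with $\ln|\cN|\leq C(R^2+\ln(1/\eta))^{d+1}$, such that $\|\ln F_G-\ln F_{G'}\|_R\leq\eta$ whenever $G$ and $G'$ share a cell.
\end{lemma}
\begin{proof}
Fix an integer $q\geq1$. The numbers $R^{-|\alpha|}\partial^\alpha F_G(0)$ lie in $[-1,1]$. Partition $\cP$ by rounding those with $|\alpha|\leq q+2$ down to multiples of $2^{-q}$. This gives at most $(2^{q+1}+1)^{(q+3)^d}$ cells. Within a cell, for $|\beta|\leq2$, Taylor expansion at the origin gives
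\[
\sup_{Q_R}|\partial^\beta(F_G-F_{G'})|
\leq R^2\Big(2^{-q}e^{dR^2}+2\sum_{j>q}\frac{(dR^2)^j}{j!}\Big)\leq3R^22^{-q}e^{2dR^2}.
\]
By \eqref{eq:log}, the choice $q=\lceil C(R^2+\ln(1/\eta))\rceil$ suffices.
\end{proof}

\section{Deferred Material from Section~\ref{sec:general}}

Let $G$ be a maximizer at $x$. Differentiating along the segment from $G$ to $G'$ shows that
\begin{equation}
\sum_i\frac{F_{G'}(x_i)}{F_G(x_i)}\leq m\qquad\text{for all }G'\in\cP.
\label{eq:kkt}
\end{equation}
In particular, $\sum_ie_\theta(x_i)/F_G(x_i)\leq m$ for every $\theta$. The $G$-average of this sum is $m$, so equality holds $G$-almost everywhere. Hence, for $g\in L^\infty(G)$ and $h:=\int g(\theta)e_\theta\,dG(\theta)$,
\begin{equation}
m\int g\,dG=\sum_i\frac{h(x_i)}{F_G(x_i)}.
\label{eq:mass}
\end{equation}
By compactness, $x\mapsto G_x$ is weakly continuous on the set where the maximizer is unique. The support size is lower semicontinuous in $G$. The events below are therefore measurable.

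\subsection{Uniqueness and the Curvature Inequality}

\begin{proof}[Proof of Theorem~\ref{thm:general}, part 1]
Every maximizer $G'$ satisfies $L_{G'}\leq V$ with equality at $x$, and so $\nabla L_{G'}(x)=\nabla V(x)$. Fix a maximizer $G$, and define
\[
Z:=\Big\{g\in L^\infty(G):\int g(\theta)e_\theta(x_i)\,dG(\theta)=0\text{ for all }i\Big\}.
\]
Let $g\in Z$. By \eqref{eq:mass}, $(1+tg)G$ is a probability measure for small $t$. It gives the same values $F_G(x_i)$, so it is a maximizer. Equating the two gradients yields $\int\theta\,g(\theta)e_\theta(x_i)\,dG(\theta)=0$ for all $i$. Thus $Z$ is closed under multiplication by each coordinate $\theta_a$, and hence by every polynomial. Polynomials are dense in $C(\Theta)$, so the signed measure $g(\theta)e_\theta(x_1)\,dG(\theta)$ vanishes. Therefore $Z=\{0\}$.

It follows that $L^\infty(G)$ has dimension at most $m$. So $G$ has at most $m$ support points, and $Z=\{0\}$ is the stated linear independence.

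Now let $G_1$ and $G_2$ be maximizers. Strict concavity of the logarithm gives $F_{G_1}(x_i)=F_{G_2}(x_i)$ for all $i$. Apply the above to the maximizer $G=(G_1+G_2)/2$. The density $d(G_1-G_2)/dG$ lies in $Z$, so $G_1=G_2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:curv}]
Let $G=G_x$, write $h=\int ge_\theta\,dG$, and set $r:=h/F_G$. For small $t$, the measure $(1+tg)G$ is positive. By \eqref{eq:mass}, its mass is $1+(t/m)\sum_ir(x_i)$. Normalizing it and using $\ln(1+s)\leq s$,
\[
V(x+tv)-L_G(x+tv)\geq\sum_i\ln\big(1+t\,r(x_i+tv_i)\big)-t\sum_ir(x_i)
=t^2\Big(\ip v{Jh}-\tfrac12|Sh|^2\Big)+\cO(t^3).
\]
The left side is $\frac12t^2v^\top H(x)v+o(t^2)$. Hence $v^\top H(x)v\geq2\ip v{Jh}-|Sh|^2$. Taking $h=0$ gives $H(x)\succeq0$, and optimizing over multiples of $h$ gives the inequality.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:count}}

The first step is a fact about matrices. Singular values are written $s_1\geq s_2\geq\cdots$.

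\begin{lemma}
\label{lem:power}
Let $T=T_0+T_1$ be a $K\times K$ matrix with spectral radius at most $R$, where $R\geq1$. If $\|T_0\|_{\mathrm{op}}\leq R$ and $\prod_j(1+s_j(T_1))\leq\Gamma$, then $\|T^n\|_{\mathrm{op}}\leq2\Gamma^3(4R)^n$ for all $n\geq0$.
\end{lemma}
\begin{proof}
For complex $\zeta$ with $|\zeta|\geq2R$, factor
\[
\zeta-T=(\zeta-T_0)M(\zeta),\qquad M(\zeta):=I-(\zeta-T_0)^{-1}T_1.
\]
Since $\|(\zeta-T_0)^{-1}\|_{\mathrm{op}}\leq1$, Weyl's inequality gives $s_j(M)\leq1+s_j(T_1)$, and so $|\det M|\leq\Gamma$. Moreover, $\det M$ has no zeros in this region, and it tends to 1 at infinity. Thus $\ln\Gamma-\ln|\det M|$ is a nonnegative harmonic function of $2R/\zeta$ on the unit disc, with value $\ln\Gamma$ at the center. By Harnack's inequality, it is at most $3\ln\Gamma$ when $|\zeta|=4R$. On that circle, $|\det M|\geq\Gamma^{-2}$, whence
\[
\|M^{-1}\|_{\mathrm{op}}=\frac{\prod_{j<K}s_j(M)}{|\det M|}\leq\Gamma^3,
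\qquad
\|(\zeta-T)^{-1}\|_{\mathrm{op}}\leq\frac{\Gamma^3}{3R}.
\]
The claim follows from $T^n=\frac1{2\pi\mathrm i}\oint_{|\zeta|=4R}\zeta^n(\zeta-T)^{-1}d\zeta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Write $F=F_{G_x}$ and $H=H(x)$. By part 1 of Theorem~\ref{thm:general}, $S$ is injective. Equip $\cE_x$ with the Hilbert norm $\|h\|:=|Sh|$, so that $S^*S=I$. Lemma~\ref{lem:curv} then says that $JJ^*\preceq H$.

Fix a coordinate $a\leq d$. Let $T$ be the operator $\partial_a$ on $\cE_x$. Its eigenvalues are the numbers $\theta_a$ for $\theta\in\supp G_x$, which lie in $[-R,R]$. Let $J_ah:=(\partial_a(h/F)(x_i))_i$, and let $D$ be the diagonal matrix with entries $(\partial_aF/F)(x_i)\in[-R,R]$. The quotient rule gives $ST=DS+J_a$, and so
\[
T=T_0+T_1,\qquad T_0:=S^*DS,\qquad T_1:=S^*J_a.
\]
Here $\|T_0\|_{\mathrm{op}}\leq R$ and $s_j(T_1)^2\leq s_j(J)^2\leq s_j(H)$. By Cauchy--Schwarz, $(1+s)^2\leq(1+1/m)(1+ms^2)$. As $T_1$ has at most $m$ singular values,
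\[
\prod_j(1+s_j(T_1))\leq2\det(I+mH)^{1/2}=:\Gamma.
\]
Applying Lemma~\ref{lem:power} in each coordinate gives
\[
\|\partial^\alpha h\|\leq(2\Gamma^3)^d(4R)^{|\alpha|}\|h\|\qquad\text{for all $h\in\cE_x$ and all $\alpha$.}
\]

Suppose $K(x)>q^d$ for a positive integer $q$. Then some $h\in\cE_x$ with $\|h\|=1$ has $\partial^\alpha h(x_1)=0$ for all $|\alpha|<q$. The remaining derivatives satisfy $|\partial^\alpha h(x_1)|\leq F(x_1)\|\partial^\alpha h\|$. Expanding $h$ at $x_1$ and using \eqref{eq:tail} and \eqref{eq:F},
\[
\frac{|h(x_i)|}{F(x_i)}\leq e^{3dR^2}(2\Gamma^3)^d\sum_{j\geq q}\frac{(8dR^2)^j}{j!}\leq2^{-q}(2\Gamma^3)^de^{19dR^2}.
\]
Since $\|h\|=1$, the left side is at least $m^{-1/2}$ for some $i$. Therefore $q\leq C(R^2+\ln m+\ln\Gamma)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:volume}}

The area formula will be used in the following form. If $\Omega\subseteq\R^n$ is measurable, and $\Phi:\Omega\to\R^n$ is injective and differentiable relative to $\Omega$ at each point, then $\int_\Omega|\det D\Phi|=\mathrm{vol}(\Phi(\Omega))$. This reduces to the Lipschitz case, because $\Omega$ splits into countably many measurable sets on which $\Phi$ is Lipschitz \cite[3.1.8 and 3.2.3]{Federer}.

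\begin{proof}[Proof of Lemma~\ref{lem:volume}]
Set $\eta:=1/(6m^2dRB(2R)^d)$, and take $\cN$ from Lemma~\ref{lem:cover}. Fix a cell and an element $G_0$ of it, and let $U:=V-L_{G_0}$. Let $\Omega$ be the set of regular $x\in Q_R^m$ for which $G_x$ lies in this cell.

Let $x\in\Omega$. The function $L_{G_x}-L_{G_0}$ lies below $U$ and touches it at $x$. On $Q_R^m$, its partial derivatives have magnitude at most $\eta$, and its Hessian is block diagonal with norm at most $\eta$. So each coordinate of $\nabla U(x)$ lies in $[-\eta,\eta]$, and
\[
U(x')\geq U(x)+\ip{\nabla U(x)}{x'-x}-\tfrac\eta2|x'-x|^2\qquad\text{for all }x'\in Q_R^m.
\]
For $x,x'\in\Omega$, adding this to the same inequality with the roles reversed gives
\begin{equation}
\ip{\nabla U(x)-\nabla U(x')}{x-x'}\geq-\eta|x-x'|^2.
\label{eq:monotone}
\end{equation}

Let $\cI$ be a nonempty subset of the $md$ coordinates, and freeze the others. On the resulting section of $\Omega$, define
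\[
\Phi(x_\cI):=\nabla_\cI U(x)+2\eta x_\cI.
\]
By \eqref{eq:monotone}, $\Phi$ is injective. Its image lies in $[-3\eta R,3\eta R]^{\cI}$. Writing $H_\cI$ for a principal submatrix, its derivative is
\[
D\Phi=H_\cI+(\nabla^2L_{G_x}-\nabla^2L_{G_0})_\cI+2\eta I\succeq H_\cI\succeq0.
\]
By the area formula, the integral of $\det H_\cI$ over the section is at most $(6\eta R)^{|\cI|}$.

At most $|\cI|$ of the sample points have a coordinate in $\cI$. Bound their densities by $B$, integrate their frozen coordinates over $[-R,R]$, and integrate the other points against their own laws. This gives
\[
\bbE\big(\det H_\cI(X)\,\mathbf 1[X\in\Omega]\big)\leq\big(6\eta RB(2R)^d\big)^{|\cI|}=(m^2d)^{-|\cI|}.
\]
The same bound holds for $\cI=\emptyset$, where the minor is 1. Now sum over cells, and use $\det(I+mH)=\sum_\cI m^{|\cI|}\det H_\cI$. The expectation in the lemma is at most
\[
|\cN|\Big(1+\frac1{md}\Big)^{md}\leq e|\cN|.
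\]
Since $\ln(1/\eta)\leq C(R^2+\ln(mB))$, the bound follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general} and Corollary~\ref{cor:main}}

\begin{proof}[Proof of Theorem~\ref{thm:general}, part 2]
The sample is almost surely regular. By Lemma~\ref{lem:volume} and Markov's inequality, with probability at least $1-\delta$, either $X\notin Q_R^m$ or
\[
\ln\det(I+mH(X))\leq C(R^2+\ln(mB))^{d+1}+\ln(1/\delta).
\]
Substitute this into Lemma~\ref{lem:count}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Apply part 1 of Theorem~\ref{thm:general} in the Gaussian case for each integer $R$. Almost surely, a single measure on $\R^d$ maximizes the likelihood, and its support is finite. It is thus feasible for \eqref{eq:mle}, and every solution of \eqref{eq:mle} has this mixing measure. A component with positive weight and $\varSigma_j\neq I$ would make the support infinite.

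For the bounds, translate so that $\bbE X=0$. Take $R=\max\{1,(mM/\delta)^{1/p}\}$ in the first case, and $R^2=\kappa\ln(2m/\delta)$ in the second. By Markov's inequality and a union bound, the sample lies in $Q_R$ with probability at least $1-\delta$. Now apply part 2 of Theorem~\ref{thm:general}.
\end{proof}

\section{Deferred Material from Section~\ref{sec:lower}}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $\hat f$ be the fitted density.

\emph{Part 1.} The first step is to show that $\hat f$ is close to $\rho$. Set $R=3\sqrt{\ln m}$, so that the sample lies in $Q_R$ with probability tending to 1. Apply Lemma~\ref{lem:cover} with $\eta=1/m$, and choose one density $f=\varphi F_G$ from each cell. If $\TV(f,\rho)>m^{-1/4}$, then $\int\sqrt{f\rho}\leq(1-m^{-1/2})^{1/2}$, and Markov's inequality gives
\[
\Pr\Big[\prod_i\frac{f(X_i)}{\rho(X_i)}\geq e^{-1}\Big]\leq e^{1/2-\sqrt m/2}.
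\]
There are at most $\exp(C(\ln m)^{d+1})$ cells, so with probability tending to 1 none of these events occurs. Since $\rho$ is feasible, $\hat f$ has likelihood at least that of $\rho$. The representative $f$ of its cell then has likelihood ratio at least $e^{-1}$, and so $\TV(f,\rho)\leq m^{-1/4}$. As $\hat f\geq(1-1/m)f$ on $Q_R$, for large $m$,
\[
\TV(\hat f,\rho)=\int(\rho-\hat f)_+\leq\rho(Q_R^c)+m^{-1/4}+1/m\leq2m^{-1/4}.
\]

Next, map a random vector $Y$ to the pair $(Y+Z,Y-Z)$, where $Z\sim N(0,I)$ is independent of $Y$. Regard the density of the pair as the kernel of an operator on $L^2(\R^d)$. If $Y\sim N(\theta,I)$, the two entries are independent. So for $Y\sim\hat f$, the operator has rank at most $K$. For $Y\sim\rho$, the kernel is proportional to
\[
\exp\big(-(3|u|^2-2\ip uv+3|v|^2)/16\big).
\]
By Mehler's formula, its eigenvalues are $c(3-\sqrt8)^{|\alpha|}$, one for each multi-index $\alpha$.

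Both kernels take values in $[0,1]$, and their $L^1$ distance is at most $2\TV(\hat f,\rho)$. Their Hilbert--Schmidt distance is therefore at most $2m^{-1/8}$. Consequently, at most $K$ of the above eigenvalues exceed $2m^{-1/8}$, which gives $K\geq c(\ln m)^d$.

\emph{Part 2.} Taking $G'$ in \eqref{eq:kkt} to be the point mass at $x_i$ shows that $\hat f(x_i)\geq\varphi(0)/m$. So every sample point has an atom within distance $\sqrt{2\ln m}$. Set $r=m^{1/(d+p+1)}$, whereby $\rho\geq c/m$ on $Q_r$. For large $m$, the cube $Q_r$ contains $c(r/\sqrt{\ln m})^d$ unit cubes at mutual distance at least $3\sqrt{\ln m}$. Each is occupied with probability at least $c$, and distinct occupied cubes need distinct atoms. For small $m$, use $K\geq1$.
\end{proof}

\section{Deferred Material from Section~\ref{sec:sharp}}

The next three subsections are in the setting of Proposition~\ref{prop:local}. Constants $C$ may now depend on $d$ and $\omega$, but never on $c_2$ or $c_3$. The integers $c_1$, $c_2$, and $c_3$ are chosen in that order. Write $A\lesssim A'$ to mean $A\leq e^{C\ell}A'$. Since $R^2\leq\ell$ and $m\leq e^\ell$, this notation absorbs fixed powers of $m$, $\ell$, and $e^{R^2}$.

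For $G\in\cP$, let $P_G$ be the Taylor polynomial of $F_G$ of degree $\ell$ at the origin. By \eqref{eq:tail} and \eqref{eq:F}, once $c_3$ is large enough in terms of $c_2$ and $d$,
\begin{equation}
\|F_G-P_G\|_R\leq dR^2\Big(\frac{edR^2}{\ell-1}\Big)^{\ell-1}\leq\epsilon^2.
\label{eq:taylor}
\end{equation}
Fix a maximizer $G_0$ at $z$, and write $F_0:=F_{G_0}$ and $P_0:=P_{G_0}$. Require $c_2\geq d+1$, so that $P_0\geq F_0/2$ on $Q_R$. Then $\|P_0\|_R$, $\|1/P_0\|_R$, $\|F_G\|_R$, and $\|1/F_G\|_R$ are all $\lesssim1$. For a smooth function $g$, define
\[
J_0g:=\big(\nabla(g/P_0)(z_i)\big)_{i\leq m},\qquad W:=\{J_0P:\deg P\leq\ell\}\subseteq\R^{md}.
\]
Let $\Pi$ be the orthogonal projection onto $W^\perp$. Lastly, let $\Omega$ be the set of regular points in $z+[-\epsilon,\epsilon]^{md}$, which is a subset of $Q_R^m$.

\subsection{The Average Curvature Is Small}

First, the fit is stable near $z$.

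\begin{lemma}
\label{lem:stable}
If $x\in\Omega$ and $G=G_x$, then $\|F_G-F_0\|_R\lesssim\epsilon$ and $\|\ln F_G-\ln F_0\|_R\lesssim\epsilon$.
\end{lemma}
\begin{proof}
Set $\Delta:=F_G-F_0$, $\psi:=\ln F_G-\ln F_0$, and $\tau:=\max_i|\Delta(z_i)|$. By \eqref{eq:taylor}, $|P_G-P_0|\leq\tau+2\epsilon^2$ at each $z_i$. Since $z$ is spread, \eqref{eq:poly} gives $\|P_G-P_0\|_R\lesssim\tau+\epsilon^2$. By \eqref{eq:log} and \eqref{eq:taylor},
\[
\|\psi\|_R\lesssim\|\Delta\|_R\lesssim\tau+\epsilon^2.
\]
Let $r_i:=F_G(z_i)/F_0(z_i)\leq e^{3dR^2}$. Optimality of $G_0$ at $z$ gives $\sum_i(r_i-1)\leq0$, by \eqref{eq:kkt}. Optimality of $G$ at $x$ gives $\sum_i\psi(x_i)\geq0$. Using $r-1-\ln r\geq(r-1)^2/(2\max\{1,r\}^2)$,
\[
\tau^2\lesssim\sum_i(r_i-1-\ln r_i)\leq\sum_i\big(\psi(x_i)-\psi(z_i)\big)\lesssim\epsilon(\tau+\epsilon^2).
\]
Hence $\tau\lesssim\epsilon$.
\end{proof}

\begin{lemma}
\label{lem:trace}
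$\bbE\tr\big(\Pi H(z+\epsilon\xi)\big)\lesssim\epsilon$.
\end{lemma}
\begin{proof}
Let $U:=V-L_{G_0}$. Fix $x\in\Omega$, and keep the notation of the previous proof. Then
\[
\nabla U(x)=(\nabla\psi(x_i))_i,\qquad\text{where}\quad\nabla\psi=(1-\Delta/F_G)\,\nabla(\Delta/F_0).
\]
Make three changes to this vector: drop the factor $1-\Delta/F_G$, replace $x_i$ by $z_i$, and replace $\Delta/F_0$ by $(P_G-P_0)/P_0$. The first two move it by $\lesssim\epsilon^2$, because $\|\Delta\|_R\lesssim\epsilon$. So does the third, by \eqref{eq:taylor}. The result is $J_0(P_G-P_0)\in W$, and therefore
\[
|\Pi\nabla U(x)|\lesssim\epsilon^2.
\]

Let $\chi$ be the density of $z+\epsilon\xi$. It is smooth and compactly supported, and $\int|\nabla\chi|\lesssim1/\epsilon$. The singular part of the distributional Hessian of $U$ is positive semidefinite, and so is $\Pi$. Integration by parts thus gives
\[
\int\chi\,\tr(\Pi\nabla^2U)\leq-\int\ip{\nabla\chi}{\Pi\nabla U}\lesssim\epsilon.
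\]
Finally, $\nabla^2U(x)-H(x)$ is block diagonal with blocks $\nabla^2\psi(x_i)$. Its norm is $\lesssim\epsilon$ by Lemma~\ref{lem:stable}.
\end{proof}

\subsection{Many Components Force Curvature}

Closure under differentiation supplies the required element of $\cE_x$.

\begin{lemma}
\label{lem:witness}
Let $\lambda:=\ell/R$. If $x$ is regular and $K(x)>\binom{\ell+d}d$, then some $h\in\cE_x$ satisfies $|\partial^\alpha h(0)|\leq\lambda^{|\alpha|}$ for all $\alpha$, with equality for some $\alpha$ of order $\ell+1$.
\end{lemma}
\begin{proof}
By dimension counting, some nonzero $g\in\cE_x$ has $\partial^\alpha g(0)=0$ for all $|\alpha|\leq\ell$. Since $g$ is a finite combination of the $e_\theta$ and $\lambda>R$, the ratios $|\partial^\alpha g(0)|/\lambda^{|\alpha|}$ tend to zero as $|\alpha|\to\infty$. They therefore attain a maximum $\mu>0$, at some $\alpha^*$ with $|\alpha^*|\geq\ell+1$. Choose $\beta\leq\alpha^*$ with $|\alpha^*-\beta|=\ell+1$, and take $h:=\partial^\beta g/(\mu\lambda^{|\beta|})$.
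\end{proof}

\begin{lemma}
\label{lem:far}
For a suitable $c_1=c_1(d,\omega)$, every $h$ as in Lemma~\ref{lem:witness} satisfies $\|h\|_R\lesssim1$ and $|\Pi J_0h|\geq e^{-C\ell}$.
\end{lemma}
\begin{proof}
Taylor expansion gives $|\partial^\beta h|\leq\lambda^{|\beta|}e^{d\ell}$ on $Q_R$, which is the first claim. For the second, let $n:=c_1\ell$ with $c_1\geq2d$. Until $c_1$ is fixed below, the constants $C$ do not depend on it.

Let $\tilde P$ be any polynomial of degree at most $n$. Each coordinate of
\[
P_0^2\,\nabla(\tilde P/P_0)=P_0\nabla\tilde P-\tilde P\nabla P_0
\]
is a polynomial of degree at most $2n$. Since $z$ is $(\omega,2n)$-spread, $|\nabla(\tilde P/P_0)|\leq e^{Cn}|J_0\tilde P|$ throughout $Q_R$. Integrating from the origin, with $b:=\tilde P(0)/P_0(0)$, gives
\[
\sup_{Q_R}|\tilde P-bP_0|\leq e^{Cn}|J_0\tilde P|.
\]
Let $\alpha$ be the multi-index of order $\ell+1$ from Lemma~\ref{lem:witness}. Since $\partial^\alpha P_0=0$, \eqref{eq:poly} gives
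\begin{equation}
\frac{R^{\ell+1}|\partial^\alpha\tilde P(0)|}{\alpha!}\leq e^{Cn}|J_0\tilde P|.
\label{eq:rigid}
\end{equation}

Now let $h_n$ be the Taylor polynomial of $h$ of degree $n$. By \eqref{eq:tail} with $s=d\lambda R=d\ell$,
\[
|J_0(h-h_n)|\leq e^{C\ell}(ed/c_1)^n.
\]
Choose $P$ of degree at most $\ell$ with $J_0(h-P)=\Pi J_0h$, and apply \eqref{eq:rigid} to $\tilde P=h_n-P$. The left side equals $\ell^{\ell+1}/\alpha!\geq\ell^{\ell+1}/(\ell+1)!\geq1/2$. Therefore
\[
\tfrac12\leq e^{Cn}|\Pi J_0h|+e^{Cn}(ed/c_1)^n.
\]
Fix $c_1$ so that the last term is at most $1/4$. Then $|\Pi J_0h|\geq e^{-Cc_1\ell}/4$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:local}}

\begin{proof}
Suppose $x\in\Omega$ has $K(x)>\binom{\ell+d}d$, and take $h$ from Lemma~\ref{lem:witness}. Then $\|h\|_R\lesssim1$ by Lemma~\ref{lem:far}, and $\|F_{G_x}-P_0\|_R\lesssim\epsilon$ by Lemma~\ref{lem:stable} and \eqref{eq:taylor}. As $|x_i-z_i|\leq\sqrt d\,\epsilon$, it follows that
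\[
|Sh|\lesssim1,\qquad|Jh-J_0h|\lesssim\epsilon.
\]
If $c_2$ is large enough, Lemma~\ref{lem:far} now gives $|\Pi Jh|\geq e^{-C\ell}$. Summing the inequality of Lemma~\ref{lem:curv} over an orthonormal basis of $W^\perp$,
\[
\tr(\Pi H(x))\geq\frac{|\Pi Jh|^2}{|Sh|^2}\geq e^{-C\ell}.
\]
This trace is nonnegative at every regular point, and $z+\epsilon\xi\in\Omega$ almost surely. By Lemma~\ref{lem:trace} and Markov's inequality,
\[
\Pr\Big[K(z+\epsilon\xi)>\binom{\ell+d}d\Big]\leq e^{C\ell}\epsilon=e^{(C-c_2)\ell}.
\]
Take $c_2\geq C+1$, and then choose $c_3$ so that \eqref{eq:taylor} holds.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

\begin{proof}
Constants here depend on $d$, $\kappa$, and $\gamma$. Since $K\leq m$ almost surely, it suffices to treat large $m$. Set
\[
R:=2\sqrt{\kappa(\gamma+2)\ln m},\qquad r:=\sqrt{\frac{\ln m}{2d\kappa}},\qquad\omega:=\frac{4R}r.
\]
Note that $\omega$ does not depend on $m$. Take $c_1,c_2,c_3$ from Proposition~\ref{prop:local}, and set
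\[
\ell:=\lceil c_3R^2\rceil,\qquad q:=2c_1\ell,\qquad\epsilon:=e^{-c_2\ell}.
\]
Then $(\gamma+2)\ln m\leq\ell\leq C\ln m$, and so $\epsilon\leq e^{-\ell}\leq m^{-\gamma-2}$.

Let $X$ be the sample. By the tail condition, $X\in Q_{R/2}^m$ except with probability $\kappa m^{-\gamma-1}$.

Next, divide $Q_r$ into $(4dq^2)^d$ cubes of side $r/(2dq^2)$. On $Q_r$ the density is at least $\kappa^{-1}m^{-1/2}$, so each cube has probability at least $cm^{-1/2}(\ln m)^{-2d}$. For large $m$, every cube is thus occupied except with probability $\exp(-m^{1/3})$.

Suppose both events hold, and let $1\leq\deg P\leq q$. By the first inequality in \eqref{eq:poly}, $P$ varies by at most $\frac12\sup_{Q_r}|P|$ within a cube. Hence $\sup_{Q_r}|P|\leq2\max_i|P(X_i)|$. By the second inequality,
\[
\sup_{Q_R}|P|\leq2(2R/r)^{\deg P}\max_i|P(X_i)|\leq\omega^{\deg P}\max_i|P(X_i)|.
\]
So $X$ is $(\omega,q)$-spread. Applying Proposition~\ref{prop:local} in the Gaussian case, conditionally on $X$,
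\[
\Pr\Big[K(X+\epsilon\xi)>\binom{\ell+d}d\Big]\leq Cm^{-\gamma-1}.
\]
By the shift condition, the laws of $X$ and $X+\epsilon\xi$ are within total variation distance $m\kappa\sqrt d\,\epsilon\leq Cm^{-\gamma-1}$. Therefore, for large $m$, with probability at least $1-m^{-\gamma}$,
\[
K(X)\leq\binom{\ell+d}d\leq C(\ln m)^d.\qedhere
\]
\end{proof}

\end{document}
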